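\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tCov}{\widetilde{\mathrm{Cov}}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

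\title{One Ball or Exponentially Many:\\ Approximating $L_p$ Balls with Networks of $L_q$ Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indicators of Euclidean balls and functions of the $L_1$ norm are standard examples of simple functions which are hard for 2-layer networks. We ask whether they are hard for the same reason: If each neuron may compute $\sigma(\norm{A\bx+\bb}_q)$, which $L_p$ balls in $\R^d$ become easy? We answer this for all $1\le p,q<\infty$. If $p=q$, $p=2$, $q\le p\le 2$ or $q=1$, then one neuron suffices. In every other case, improving on a constant predictor requires total output weight $\exp(\Omega(d))$, whatever the number and size of the matrices $A$. In particular, $L_1$ neurons build every ball, while no other $L_q$ neurons build the $L_1$ ball. We also show that the weights cannot be left out of the lower bound.
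\end{abstract}

\section{Introduction}

A depth separation result exhibits a function which is easy for a deep network and hard for a shallow one. Safran and Shamir \cite{SS} showed that very simple geometric functions can play this role. They proved an exponential lower bound on the width of 2-layer networks approximating the indicator of an ellipsoid, and a polynomial lower bound for $L_1$ radial functions such as $[\norm{\bx}_1-1]_+$.

Their two proofs are unrelated. The second counts hyperplanes. The first is a \emph{reduction}: The hard function of Eldan and Shamir \cite{ES} is a short signed sum of ball indicators, and 2-layer networks are closed under sums and affine changes of variables. This suggests comparing the examples with each other, using the same two operations. Is the $L_1$ ball approximately a short signed sum of ellipsoids? Can the $L_3$ ball be assembled from $L_4$ balls? In terms of networks, if we give every neuron the power to compute one norm, which other norms do we get?

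In this paper, we settle this question for all pairs of exponents $1\le p,q<\infty$. The answer is given by the following condition.

\begin{definition}\label{def:adm}
The pair $(p,q)$ is \emph{admissible} if $p=q$, or $p=2$, or $q\le p\le2$, or $q=1$.
\end{definition}

Our results are as follows:
\begin{itemize}
\item Our main result is that if $(p,q)$ is not admissible, then a combination $\sum_j v_j\ind{\norm{A_j\bx+\bb_j}_q\le r_j}$ approximates the indicator of the $L_p$ ball essentially no better than a constant does, unless $\sum_j|v_j|\ge\exp(\Omega(d))$. There is no restriction on the entries of the matrices $A_j$ or on their number of rows. The bound extends to general activations, and to the target $[\norm{\bx}_p-1]_+$ at squared error $\Omega(1/d^2)$.
\item If $(p,q)$ is admissible, then a single neuron of polynomial size suffices. Thus there is no intermediate case: Either one ball is enough, or exponentially many are needed (counted with their weights). In the resulting order, the Euclidean ball is the unique easiest ball and the $L_1$ ball is the unique hardest one. The exponents between $1$ and $2$ form a chain, and those above $2$ are pairwise incomparable.
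\item The lower bound must involve the weights. If they are unrestricted and $q$ is not an even integer, then polynomially many $L_q$ neurons approximate any Lipschitz $L_p$ radial function, for every $p$.
\end{itemize}

\subsubsection*{Related Work}

Exponential separations between depths 2 and 3 were proved in \cite{ES,Daniely,SS,SES,Venturi,SL,SRV}. Recently, Bortolotto, Ganacim and Oliveira \cite{BGO} obtained one for Gaussian inputs and subexponential weights, and Zhu and Ren \cite{ZR} obtained separations on cubes with unrestricted weights. All these lower bounds concern sums of ridge functions, that is, functions of one linear form. A ridge function is an $L_q$ neuron whose matrix has one row, so our lower bound applies to a much larger class. For example, any Euclidean radial function, such as the targets in \cite{ES,SES,BGO}, is a single $L_2$ neuron. This advantage of quadratic neurons was pointed out by Fan, Xiong and Wang \cite{FXW}. Li \cite{Li} studies the approximation of the $L_1$ ball by a single low-degree form.

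Units which compute an $L_q$ norm of affine forms were proposed as a practical architecture in \cite{Gulcehre}. A layer of them can also be viewed as a 3-layer network, with first activation $|t|^q$ and nonnegative middle weights. Safran \cite{Safran} proves exponential lower bounds for ReLU networks of depth 3 and beyond, for specially constructed targets on domains of exponential radius. Our targets are balls, on a domain of radius $2$.

Apart from the clause $q=1$, Definition~\ref{def:adm} is the classical condition for the Banach space $L_p$ to embed in $L_q$ \cite[Section 6.4]{AK}, and our positive result for admissible pairs is an elementary relative of these embeddings. Non-embeddability concerns a single linear map, and does not rule out sums of many nonlinear units. It does not even rule out a single unit with biases: For $p>2$, the space $L_p$ does not embed in $L_1$, yet $(p,1)$ is admissible.

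We borrow several ideas. Deducing a weight bound from a correlation bound is the discriminator method of Hajnal et al.\ \cite{Hajnal}. Passing to an extremal restriction, on which all small marginals are regular, is familiar from communication complexity \cite{GLMWZ}, and tilts were used to control covariances by Eldan \cite{Eldan}. Those arguments concern probability measures. We need a version for complex measures whose total variation may be exponentially large.

\section{Preliminaries}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, $[t]_+=\max\{0,t\}$, and $\ii$ is the imaginary unit. We reserve $z$ and $\bz$ for standard Gaussians in $\R$ and $\R^d$. The exponents $p,q\in[1,\infty)$ are fixed, and constants may depend on them. The input domain is $\Xcal=\{\bx\in\R^d:\norm{\bx}_p\le2\}$.

\textbf{Networks.} An \emph{$L_q$ network} of width $N$ is a function
\[
g(\bx)=\sum_{j=1}^Nv_j\,\sigma_j\big(\norm{A_j\bx+\bb_j}_q\big),
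\]
where each $A_j$ has $d$ columns and any number of rows. Let $I_j$ be the interval of values taken by $\norm{A_j\bx+\bb_j}_q$ on $\Xcal$. The \emph{cost} of the network is
\[
\sum_{j=1}^N|v_j|\Big(\sup_{I_j}|\sigma_j|+\text{total variation of $\sigma_j$ on $I_j$}\Big).
\]
For thresholds and sigmoids, the cost is at most $2\sum_j|v_j|$, regardless of the inner parameters. For ReLUs $\sigma_j(y)=[y-r_j]_+$, it is at most polynomial in $d$, the width, the number of rows and the largest parameter.

\textbf{The distribution.} We measure error by the expected squared loss, under a Gaussian which is reweighted toward the boundary of the unit $L_p$ ball. Let $\nu=\E|z|^p$, and put
\begin{equation}\label{eq:U}
\bx=(\nu d)^{-1/p}\,\bz,\qquad U=\norm{\bz}_p^p-\nu d=\nu d\,(\norm{\bx}_p^p-1).
\end{equation}
We let $\mu$ be the distribution whose density, relative to the Gaussian law of $\bx$, is proportional to
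\[
\frac{e^{-U^2/d}}{1+U^2}\cdot\ind{\bx\in\Xcal}.
\]
It is continuous and does not depend on $q$. As shown in Subsection~\ref{sec:pflower}, for large $d$ this relative density is $\Ocal(\sqrt d)$, and $U$ has density $\Ocal(1)$ under $\mu$.

\section{$L_p$ Balls and Radial Functions; $L_q$ Networks}

We start with the inapproximability result.

\begin{theorem}[Inapproximability for non-admissible pairs]\label{thm:lower}
Suppose $(p,q)$ is not admissible, and let $\delta\in(0,1/4)$. There are $c_1,c_2,c_3>0$, depending only on $p,q,\delta$, such that for all $d>c_1$, every $L_q$ network $g$ of cost at most $\exp(c_2d)$ satisfies
\[
\E_{\bx\sim\mu}\big(\ind{\norm{\bx}_p\le1}-g(\bx)\big)^2\ge\frac14-\delta
\qquad\text{and}\qquad
\E_{\bx\sim\mu}\big([\norm{\bx}_p-1]_+-g(\bx)\big)^2\ge\frac{c_3}{d^2}.
\]
\end{theorem}

The value $1/4$ is optimal, since it is attained by $g\equiv1/2$. By the density bound above, the error for the indicator is also $\Omega(1/\sqrt d)$ under the plain Gaussian distribution in Eq.~(\ref{eq:U}).

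The theorem is proved in Subsection~\ref{sec:pflower}, by Fourier analysis in the scalar variable $U$. Its core is the following estimate, which is uniform over all neurons.

\begin{theorem}\label{thm:corr}
Suppose $(p,q)$ is not admissible, and let $\omega_0>0$. There is $c>0$ such that for all $d$, all $A,\bb$, and all real $\omega,\omega'$ with $|\omega|\ge\omega_0$,
\[
\Big|\E\exp\big(\ii\omega\norm{\bz}_p^p+\ii\omega'\norm{A\bz+\bb}_q^q\big)\Big|\le e^{-cd}.
\]
\end{theorem}

In one dimension, the reason is that $|t|^p$ lies outside the closed convex cone generated by the functions $|at+b|^q$ and the constants, so a linear test separates it from all of them at once. The difficulty is to gain a constant factor from each of $d$ coordinates, when the rows of $A$ mix the coordinates arbitrarily and at arbitrary scales.

We do not try to split the integral into factors. Let $u$ be the phase, and suppose that $\E e^{\ii u}$ is not exponentially small. We pass to an affine subspace on which the average of $e^{\ii u}$ is largest, after charging for its codimension and its distance from the origin. No further slicing can increase the average by much. This forces the normalized complex measure with density $e^{\ii u}$ to have nearly Gaussian marginals in \emph{every} direction. We then integrate by parts once against this measure. The resulting identity is linear in $u$, so it splits into one term per row, and each term can be evaluated as though the measure were Gaussian. The one-dimensional test makes all these terms nonnegative, with sum $\Omega(d)$, whereas the identity says that their sum is much smaller. The formal proof appears in Subsection~\ref{sec:pfcorr}.

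We complement Thm.~\ref{thm:lower} by showing that all remaining pairs are easy.

\begin{theorem}[Approximability for admissible pairs]\label{thm:upper}
Suppose $(p,q)$ is admissible. For all $d$ and $\epsilon\in(0,1)$ there are $A,\bb$ and a scalar $R$ such that
\[
\sup_{\bx\in\Xcal}\Big|\norm{A\bx+\bb}_q^q-R-\norm{\bx}_p^p\Big|\le\epsilon .
\]
The number of rows and the magnitudes of all parameters are at most $\mathrm{poly}(d/\epsilon)$.
\end{theorem}

The proof appears in Subsection~\ref{sec:pfupper}. The single neuron $\ind{\norm{A\bx+\bb}_q^q\le R+1}$, of cost at most $2$, agrees with $\ind{\norm{\bx}_p\le1}$ on $\Xcal$ unless $|U|\le\nu d\epsilon$. Its error under $\mu$ is therefore $\Ocal(d\epsilon)$ for large $d$. Similarly, for any $1$-Lipschitz $f$, the single neuron with activation $y\mapsto f([y^q-R]_+^{1/p})$ approximates $f(\norm{\bx}_p)$ to within $\epsilon^{1/p}$, uniformly on $\Xcal$.

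\section{$L_p$ Radial Functions; Unrestricted Weights}

For ordinary 2-layer networks, weight restrictions have often turned out to be removable from lower bounds \cite{ZR}. Here this is not so: Thm.~\ref{thm:lower} becomes false if we count only neurons and rows.

\begin{theorem}\label{thm:large}
Suppose $q$ is not an even integer, and let $p\ge1$ be arbitrary. For every $1$-Lipschitz $f:[0,\infty)\to\R$ and $\epsilon\in(0,1)$, there is an $L_q$ network $g$ with continuous activations, whose width and number of rows are at most $\mathrm{poly}(d/\epsilon)$, such that $\sup_{\bx\in\Xcal}|f(\norm{\bx}_p)-g(\bx)|\le2\epsilon$.
\end{theorem}

\begin{proof}
We first approximate $|t|^p$ on $[-2,2]$, to accuracy $\eta$, by a \emph{signed} combination of $\Ocal(1/\eta)$ functions $|at+b|^q$. We use divided differences, as in \cite{Pinkus}. If $q$ is not an integer, then as $s\to0$, the divided difference of $a\mapsto(1+at)^q$ at the nodes $0,s,\dots,js$ tends uniformly to $\binom qjt^j$, and $\binom qj\ne0$. Hence any polynomial of degree $n$ is a uniform limit of combinations of $n+1$ such functions, and Jackson's theorem gives the claim. If $q$ is an odd integer, the divided difference of $b\mapsto|t+b|^q$ at $q$ nodes tending to $b_0$ converges uniformly to $q|t+b_0|$, and the claim follows by piecewise-linear interpolation.

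Take $\eta=\epsilon^p/d$, sum over the coordinates, and separate the terms by sign. This gives two functions $\Phi_\pm(\bx)=\norm{A_\pm\bx+\bb_\pm}_q^q$ with $|\Phi_+-\Phi_--\norm{\bx}_p^p|\le\epsilon^p$ on $\Xcal$. By Jackson's theorem, a polynomial $Q$ of degree $n=\Ocal(\epsilon^{-p})$ approximates the $\frac1p$-H\"older function $y\mapsto f([y]_+^{1/p})$ to within $\epsilon$ on $[-1,2^p+1]$. So $Q(\Phi_+-\Phi_-)$ is within $2\epsilon$ of the target. Finally, the $(n+1)$-th finite difference of $s\mapsto Q(\Phi_++s\Phi_-)$ vanishes, which means that
\[
Q(\Phi_+-\Phi_-)=\sum_{j=0}^n(-1)^j\binom{n+1}{j+1}Q(\Phi_++j\Phi_-).
\]
Each $Q(\Phi_++j\Phi_-)$ is an $L_q$ neuron with activation $y\mapsto Q(y^q)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:corr}}\label{sec:pfcorr}

Since $(p,q)$ is not admissible, $q>1$. We write $\phi(t)=|t|^q$.

\subsubsection{Gaussian Measures on Slices}

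For an affine subspace $W\subseteq\R^d$, let $\bmm$ be its point closest to the origin, and $P$ the orthogonal projection onto $W-\bmm$. We write $\E_W$, $\Cov_W$ and $\norm{\cdot}_{W,r}$ for the expectation, the (bilinear) covariance and the $L_r$ norm under the law of $\bx=\bmm+P\bz$. Under this law, $x_i\sim N(m_i,s_i^2)$ with $s_i=\sqrt{P_{ii}}$. Define
\[
\Delta(W)=\mathrm{codim}(W)+\norm{\bmm}^2=\sum_i(1-s_i^2+m_i^2),
\qquad
\Delta^*(W)=2\Delta(W)-\sum_{i:\,s_i=0}m_i^2 .
\]
Note that $\Delta^*\ge\Delta$ and $\Delta^*(\R^d)=0$.

Given orthonormal $\bv_1,\dots,\bv_j$ in $W-\bmm$ and $\bt\in\R^j$, let $W_\bt=\{\bx\in W:\inner{\bv_l,\bx}=t_l\text{ for all }l\}$. Then $\E_W$ is the average of $\E_{W_\bt}$ over a standard Gaussian $\bt$, and $\Delta(W_\bt)=\Delta(W)+j+\norm{\bt}^2$. A coordinate which is constant on $W$ has the same constant value on $W_\bt$, so
\begin{equation}\label{eq:slice}
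\Delta^*(W_\bt)\le\Delta^*(W)+2j+2\norm{\bt}^2 .
\end{equation}
If $s_i>0$ and we slice along $\bv_1=P\be_i/s_i$ alone, then $x_i$ becomes the constant $m_i+s_it$, and therefore
\begin{equation}\label{eq:pin}
\Delta^*(W_t)\le\Delta^*(W)+2+2t^2-(m_i+s_it)^2 .
\end{equation}

We will use the Gaussian concentration and Poincar\'e inequalities \cite[Theorems 5.5 and 3.20]{BLM}: Every real $L$-Lipschitz function $Y$ satisfies
\begin{equation}\label{eq:gauss}
\E_We^{Y}\le e^{\E_WY+L^2/2}\qquad\text{and}\qquad\Cov_W(Y,Y)\le L^2 .
\end{equation}
Below, ridge functions may be complex-valued, and are assumed to have at most polynomial growth.

\subsubsection{A One-dimensional Test}

\begin{lemma}\label{lem:test}
If $(p,q)$ is not admissible, there is a smooth, compactly supported $\lambda:\R\to\R$ with $\E\lambda(z)=0$, such that
\[
\E[\lambda(z)\phi'(z+b)]\ge0\quad\text{for all }b\in\R,
\qquad\text{and}\qquad
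\E[\lambda(z)\,\mathrm{sign}(z)|z|^{p-1}]<0 .
\]
\end{lemma}

\begin{proof}
We take $\lambda$ to be $-K'$ divided by the Gaussian density, for a smooth, compactly supported $K$. Then $\E\lambda(z)=0$, and $\E[\lambda(z)f'(z)]=-\int K'f'$, which we denote by $\inner{K,f''}$.

Fix a smooth, compactly supported $\chi\ge0$ with $\chi(0)>0$, and let $\chi_s(t)=\chi(t/s)/s$. By scaling, $\inner{\chi_s,(|t|^p)''}=c_ps^{p-2}$ with $c_p>0$ (for $p=1$, this constant is $2\chi(0)$). Also,
\[
\inner{\chi_s,\phi''(\cdot+b)}=q(q-1)\int\chi(t)|st+b|^{q-2}dt=\Theta\big((s+|b|)^{q-2}\big).
\]
Indeed, the ratio of the integral to $(s+|b|)^{q-2}$ is a continuous positive function of $b/s$, with a positive limit at infinity.

Let $q_+=\max\{q,2\}$ and $q_-=\min\{q,2\}$. A non-admissible pair falls into one of three cases. In each, the displayed inequality holds for all $b$ and all $s\in(0,1)$. It ensures that $\inner{K,\phi''(\cdot+b)}\ge0$ for a large enough constant $C$, independent of $s$.
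\begin{itemize}
\item If $p>q_+$, we use
\[
(1+|b|)^{q-2}\le s^{2-q_+}(s+|b|)^{q-2},\qquad K=Cs^{2-q_+}\chi_s-\chi_1 .
\]
\item If $p<q_-$, we use
\[
s^{2-q_-}(s+|b|)^{q-2}\le(1+|b|)^{q-2},\qquad K=C\chi_1-s^{2-q_-}\chi_s .
\]
\item If $2<p<q$, we use
\[
(1+|b|)^{q-2}\le2^{q-2}\big[(s+|b|)^{q-2}+s^{q-2}(s^{-1}+|b|)^{q-2}\big],\qquad K=C(\chi_s+s^{q-2}\chi_{1/s})-\chi_1 .
\]
\end{itemize}
The values of $\inner{K,(|t|^p)''}/c_p$ in the three cases are $Cs^{p-q_+}-1$, $C-s^{p-q_-}$ and $C(s^{p-2}+s^{q-p})-1$. Each is negative when $s$ is small enough.
\end{proof}

\subsubsection{Finding a Regular Slice}

The next lemma makes no structural assumption on the function being averaged.

\begin{lemma}\label{lem:slice}
Let $\lambda:\R\to\R$ be smooth and compactly supported, and let $\epsilon\in(0,1/2)$. There is $c>0$ such that the following holds for all $d$. Let $F:\R^d\to\mathbb C$ be continuous, with $|F|\le1$ and $|\E F(\bz)|\ge e^{-cd}$. Then there are an affine subspace $W$, a set $B\subseteq\{1,\dots,d\}$, and a smooth complex function $T(\bx)=\sum_i\tau_i(x_i)$ with $|\tau_i'|\le\epsilon$, such that
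\[
\tE h=\frac{\E_W[hFe^T]}{\E_W[Fe^T]},\qquad\tCov(h,Y)=\tE[hY]-\tE h\,\tE Y
\]
are well defined, and:
\begin{enumerate}
\item[(a)] $|B|\le\epsilon d$. For $i\notin B$, we have $|m_i|+\sqrt{1-s_i^2}\le\epsilon$. Whenever $s_i>0$, we have $|m_i|\le4$.
\item[(b)] Every ridge function $h$ satisfies $|\tE h-\E_Wh|\le\epsilon\norm{h}_{W,2}$.
\item[(c)] Let $\lambda_i(t)=t+\ind{i\notin B}\lambda(t)$ and $Y_\ba=\sum_ia_i\lambda_i(x_i)$. For every ridge function $h$ and every $\ba\in\R^d$,
\[
\big|\tCov(h,Y_\ba)-\Cov_W(h,Y_\ba)\big|\le\epsilon\norm{\ba}\,\norm{h}_{W,8}.
\]
\end{enumerate}
\end{lemma}

The purpose of the tilt $e^T$ is to obtain $\norm{\ba}$ rather than $\norm{\ba}_1$ in (c).

\begin{proof}
Let $\kappa>0$ be sufficiently small in terms of $\lambda$ and $\epsilon$, and let $c=\kappa^3$. In this proof, $\Ocal(\cdot)$ hides constants depending only on $\lambda$. Write $\lambda$ as an affine function plus a multiple of a function $\xi$ satisfying
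\[
\E\xi(z)=\E\xi'(z)=0,\qquad|\xi'|\le1,\qquad|\xi''|\le1 .
\]

\emph{Step 1: Choosing the slice.} Taylor's theorem gives $|\E\xi(m+z)|\le m^2/2$. For $0\le s\le1$, it also gives $|\E\xi(m+z)-\E\xi(m+sz)|\le(1-s^2)/2$, since $z$ is distributed as $sz$ plus an independent Gaussian of variance $1-s^2$. Hence $\sum_i|\E_W\xi(x_i)|\le\Delta(W)/2$ for every $W$.

For $\theta$ in the set $\Omega=\{\theta\in\mathbb C^d:|\theta_i|\le\kappa\text{ for all }i\}$, define
\[
F_\theta(\bx)=F(\bx)\exp\Big(\sum_i\theta_i\xi(x_i)\Big),\qquad
S(W,\theta)=|\E_WF_\theta|\,e^{-\kappa\Delta^*(W)-\norm{\theta}^2}.
\]
The real part of $\sum_i\theta_i\xi(x_i)$ is $\norm{\theta}$-Lipschitz, with mean at most $\kappa\Delta(W)/2$. By Eq.~(\ref{eq:gauss}),
\begin{equation}\label{eq:score}
S(W,\theta)\le e^{-\kappa\Delta(W)/2-\norm{\theta}^2/2}\le1 .
\end{equation}
Choose $(W,\theta)$ such that $S(W,\theta)\ge e^{-\kappa}\sup S$ and $S(W,\theta)\ge S(\R^d,0)\ge e^{-cd}$, and let $\tau_i=\theta_i\xi$. Then $\E_WF_\theta\ne0$, and for every affine subspace $W'$ and every $\theta'\in\Omega$,
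\begin{equation}\label{eq:max}
\frac{|\E_{W'}F_{\theta'}|}{|\E_WF_\theta|}\le\exp\Big(\kappa+\kappa\big(\Delta^*(W')-\Delta^*(W)\big)+\norm{\theta'}^2-\norm{\theta}^2\Big).
\end{equation}
By Eq.~(\ref{eq:score}), $\Delta(W)\le2\kappa^2d$ and $\norm{\theta}^2\le2\kappa^3d$. Let $B$ consist of all $i$ with $|\theta_i|>\kappa/2$ or $1-s_i^2+m_i^2>\kappa$. Then $|B|\le10\kappa d$, which gives the first two claims of (a).

\emph{Step 2: Marginals.} Slice $W$ along $j\le2$ orthonormal directions, and let $\rho(\bt)=\E_{W_\bt}F_\theta/\E_WF_\theta$. A function $h$ of these $j$ linear forms satisfies $\tE h=\E[h(\bt)\rho(\bt)]$, with $\bt$ standard Gaussian. In particular $\E\rho=1$. By Eq.~(\ref{eq:slice}) and Eq.~(\ref{eq:max}),
\[
|\rho(\bt)|\le M(\bt):=e^{\kappa(5+2\norm{\bt}^2)} .
\]
Thus $\E|\rho-1|^2=\E|\rho|^2-1\le\E M^2-1=\Ocal(\kappa)$. It follows that
\begin{equation}\label{eq:two}
|\tE h-\E_Wh|\le\Ocal(\sqrt\kappa)\,\norm{h}_{W,2}\qquad\text{for every function $h$ of two linear forms,}
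\end{equation}
which proves (b).

If $s_i>0$, slice along $P\be_i/s_i$ and use Eq.~(\ref{eq:pin}) instead. Since $(m_i+s_it)^2\ge m_i^2/2-t^2$,
\[
1\le\E|\rho|\le e^{\kappa(3-m_i^2/2)}\,\E e^{3\kappa t^2}\le e^{\kappa(7-m_i^2/2)} .
\]
So $|m_i|\le4$, completing (a).

\emph{Step 3: Large coefficients.} To prove (c), assume $\norm{\ba}=\norm{h}_{W,8}=1$. On $W$, the function $h$ depends only on $t=\inner{\bv,\bx}$, for some unit vector $\bv\in W-\bmm$. The quantity $\mathrm{err}(Y)=|\tCov(h,Y)-\Cov_W(h,Y)|$ is a seminorm in $Y$, and is unchanged by adding constants to $h$ or $Y$. If $Y$ is an $L$-Lipschitz ridge function, then centering $h$ and $Y$ under $\E_W$, and applying Eq.~(\ref{eq:two}) to $h$, $Y$ and $hY$, gives $\mathrm{err}(Y)=\Ocal(L\sqrt\kappa)$.

Now $Y_\ba$ is an $\Ocal(1)$-Lipschitz affine function, whose error is $\Ocal(\sqrt\kappa)$, plus a constant multiple of $\sum_{i\notin B}a_i\xi(x_i)$. Let $r=\kappa^{5/8}$. The coefficients with $|a_i|>\kappa/(2r)$ have total absolute value at most $2r/\kappa$, so their terms contribute an error of $\Ocal(r/\sqrt\kappa)=\Ocal(\kappa^{1/8})$. It remains to treat
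\[
Y=\sum_ia_i'\xi(x_i)-2\sum_i\bar\theta_ia_i',
\]
where $\ba'$ is real, vanishes on $B$, and satisfies $\norm{\ba'}\le1$ and $\norm{\ba'}_\infty\le\kappa/(2r)$. The constant term is included for convenience. We show that both covariances of $h$ with $Y$ are small.

\emph{Step 4: Small coefficients, under $\E_W$.} For $i\notin B$, write
\[
\xi(x_i)=\E_W\xi(x_i)+(x_i-m_i)\,\E_W\xi'(x_i)+R_i(x_i).
\]
Here $R_i$ is orthogonal to the affine functions of $x_i$, and $\norm{R_i}_{W,2}\le1$. We have $|\E_W\xi'(x_i)|\le|m_i|+1-s_i\le2\sqrt\kappa$, so the linear terms together contribute at most $2\sqrt\kappa$ to $|\Cov_W(h,Y)|$. The Gaussians $t$ and $x_i$ have correlation $v_i/s_i$, and the Hermite expansion of $R_i$ starts at degree two. Hence $|\Cov_W(h,R_i)|\le v_i^2/s_i^2\le2v_i^2$. Altogether,
\[
|\Cov_W(h,Y)|\le2\sqrt\kappa+2\norm{\ba'}_\infty=\Ocal(\kappa^{3/8}).
\]

\emph{Step 5: Small coefficients, under $\tE$.} Slice along $\bv$, and consider the following entire function of $\zeta\in\mathbb C$:
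\[
\rho(t,\zeta)=\frac{\E_{W_t}[F_\theta e^{\zeta Y}]}{\E_WF_\theta}.
\]
For $|\zeta|\le r$ we have $\theta+\zeta\ba'\in\Omega$, and
\[
\norm{\theta+\zeta\ba'}^2-\norm{\theta}^2\le2\,\mathrm{Re}\Big(\zeta\sum_i\bar\theta_ia_i'\Big)+r^2 .
\]
When we apply Eq.~(\ref{eq:max}), the first term on the right is canceled by the constant in $Y$. Since $r^2\le\kappa$, we get $|\rho(t,\zeta)|\le M(t)$ for all $|\zeta|\le r$. By the Schwarz--Pick lemma, a holomorphic function $f$ on the unit disc with $|f|\le1$ satisfies $|f'(0)|\le1-|f(0)|^2$. Therefore
\[
|\partial_\zeta\rho(t,0)|\le\frac{2D(t)}{r},\qquad\text{where }D(t)=M(t)-|\rho(t,0)| .
\]
We have $0\le D\le M$ and $\E D\le\E M-1=\Ocal(\kappa)$. By H\"older's inequality,
\[
|\tE[hY]|=\big|\E[h(t)\,\partial_\zeta\rho(t,0)]\big|\le\frac2r\big(\E[|h|^4M]\big)^{1/4}(\E D)^{3/4}=\Ocal(\kappa^{1/8}).
\]
The same bound holds for $\tE Y$, by taking $h=1$, and $|\tE h|=\Ocal(1)$ by Eq.~(\ref{eq:two}). So $|\tCov(h,Y)|=\Ocal(\kappa^{1/8})$. We conclude that $\mathrm{err}(Y_\ba)=\Ocal(\kappa^{1/8})\le\epsilon$.
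\end{proof}

\subsubsection{The Multi-dimensional Bound}

\begin{proof}[Proof of Thm.~\ref{thm:corr}]
By complex conjugation we may assume $\omega'\ge0$, and then absorb $\omega'$ into $A$ and $\bb$. The phase becomes
\[
u(\bx)=\sum_j\phi(\ell_j(\bx))+|\omega|\sum_{i=1}^d\psi(x_i),\qquad\psi(t)=\mathrm{sign}(\omega)|t|^p,
\]
where the $\ell_j$ are affine forms. If $\omega>0$, let $\lambda=0$. If $\omega<0$, let $\lambda$ be a large multiple of the function in Lemma~\ref{lem:test}. In both cases,
\begin{equation}\label{eq:signs}
\Cov\big(\phi'(z+b),\lambda(z)\big)\ge0\ \text{ for all }b,\qquad\beta:=\Cov\big(\psi'(z),z+\lambda(z)\big)>0 .
\end{equation}
From now on, $\Ocal(\cdot)$ hides constants depending only on $p,q$. Let $\epsilon$ be sufficiently small in terms of $p,q,\omega_0$, and let $c$ be given by Lemma~\ref{lem:slice} (the smaller of the values for the two choices of $\lambda$). Suppose for contradiction that $|\E e^{\ii u(\bz)}|\ge e^{-cd}$, and apply the lemma to $F=e^{\ii u}$.

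For a term $f(\ell)$ with $\ell(\bx)=\inner{\ba,\bx}+b$, define
\[
\tD[f(\ell)]=\tCov\big(f'(\ell),Y_{P\ba}\big),\qquad\Dcal[f(\ell)]=\Cov_W\big(f'(\ell),Y_{P\ba}\big).
\]
Both are taken to be $0$ if $P\ba=0$, and we extend them additively to the sums $u$ and $T$. The function $Y_{P\ba}$ is $\Ocal(\norm{P\ba})$-Lipschitz. So by part (c) of the lemma and Eq.~(\ref{eq:gauss}), for any constant $y$,
\begin{equation}\label{eq:D}
\big|\tD[f(\ell)]-\Dcal[f(\ell)]\big|\le\epsilon\norm{P\ba}\,\norm{f'(\ell)-y}_{W,8},
\qquad
\big|\tD[f(\ell)]\big|=\Ocal\big(\norm{P\ba}\,\norm{f'(\ell)}_{W,8}\big).
\end{equation}

\emph{Integration by parts.} Let $X_i=\lambda_i(x_i)-\tE\lambda_i(x_i)$ and $G_i=X_ie^{\ii u+T}$. The function $G_i$ is locally Lipschitz on $W$, and it and its gradient grow at most exponentially. Hence $\E_W[(x_i-m_i)G_i]=\E_W[\partial_{P\be_i}G_i]$. Summing over $i$ and dividing by $\E_We^{\ii u+T}$, we obtain
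\[
\ii\,\tD[u]+\tD[T]=\sum_i\tE\big[(x_i-m_i)X_i-s_i^2\lambda_i'(x_i)\big].
\]
By (b), applied after centering, $\tE\lambda_i(x_i)=\E_W\lambda_i(x_i)+\Ocal(\epsilon)$. So each bracket is a function of $x_i$ with $L_2$ norm $\Ocal(1)$, and its mean under $\E_W$ is zero. By (b) again, the right side is $\Ocal(\epsilon d)$. Also $\tD[T]=\Ocal(\epsilon d)$, by Eq.~(\ref{eq:D}) and $|\tau_i'|\le\epsilon$. Therefore
\begin{equation}\label{eq:small}
|\tD[u]|=\Ocal(\epsilon d).
\end{equation}

\emph{The rows of the neuron.} We claim that $\mathrm{Re}\,\tD[\phi(\ell)]\ge0$ for every affine form $\ell$. On $W$, we may write $\ell=\inner{\ba,\bx}+b$ with $P\ba=\ba$, and assume that $s=\norm{\ba}>0$. Then $\ell\sim N(b,s^2)$. Let
\[
\mathcal E=s^2\,\E_W\phi''(\ell).
\]
The linear part of $Y_\ba$ contributes $\Cov_W(\phi'(\ell),\inner{\ba,\bx})=\mathcal E$ to $\Dcal[\phi(\ell)]$.

Next, fix $i\notin B$ with $a_i\neq0$. Write $x_i=m_i+s_iz$ and $\ell=(a_i/s_i)(z+b')$, where $b'$ is independent of $z$. Given $b'$, the function $a_i\phi'(\ell)$ is a positive multiple of $\phi'(z+b')$. It thus has nonnegative covariance with every nondecreasing function of $z$, and by Eq.~(\ref{eq:signs}), also with $\lambda(z)$. By (a), and since $\lambda$ is smooth with compact support, $\lambda(m_i+s_iz)-\lambda(z)+\eta z$ is nondecreasing for some $\eta=\Ocal(\epsilon)$. Averaging over $b'$, we get
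\[
\Cov_W\big(a_i\phi'(\ell),\lambda(x_i)\big)\ge-\eta\,\Cov_W\big(a_i\phi'(\ell),z\big)=-\frac{\eta a_i^2}{s_i}\,\E_W\phi''(\ell).
\]
Summing over $i\notin B$, where $s_i\ge1/2$, gives $\Dcal[\phi(\ell)]\ge(1-\Ocal(\epsilon))\mathcal E$.

To pass to $\tD$, we use the inequality $|\phi'(y+b)-\phi'(b)|=\Ocal(|y|(|y|+|b|)^{q-2})$. It follows from the mean value theorem if $|y|\le|b|/2$, and from the triangle inequality otherwise. Taking $y=sz$ and using $q>1$,
\[
|\phi'(sz+b)-\phi'(b)|=\Ocal\big(s(s+|b|)^{q-2}(1+|z|)^q\big).
\]
On the other hand, $|sz+b|$ lies between $s+|b|$ and $2(s+|b|)$ with probability at least $\Pr(1\le z\le2)$, so $s^2(s+|b|)^{q-2}=\Ocal(\mathcal E)$. Together these give $s\norm{\phi'(\ell)-\phi'(b)}_{W,8}=\Ocal(\mathcal E)$. By Eq.~(\ref{eq:D}), $\mathrm{Re}\,\tD[\phi(\ell)]\ge(1-\Ocal(\epsilon))\mathcal E\ge0$, as claimed. Note that the error in each row is absorbed by that row's own contribution. This is why the number and size of the rows do not matter.

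\emph{The coordinates of the target.} If $s_i=0$, then $\tD[\psi(x_i)]=0$. Otherwise $|m_i|\le4$, so $\norm{\psi'(x_i)}_{W,8}=\Ocal(1)$, and $\tD[\psi(x_i)]=\Ocal(1)$ by Eq.~(\ref{eq:D}). For $i\notin B$ we also have $\norm{P\be_i-\be_i}=\sqrt{1-s_i^2}\le\epsilon$, so Eq.~(\ref{eq:D}) and Eq.~(\ref{eq:gauss}) give
\[
\tD[\psi(x_i)]=\Cov_W\big(\psi'(x_i),x_i+\lambda(x_i)\big)+\Ocal(\epsilon).
\]
This covariance is a function of $(m_i,s_i)$ which is continuous at $(0,1)$, where it equals $\beta$. Since $|B|\le\epsilon d$, we get $\mathrm{Re}\sum_i\tD[\psi(x_i)]\ge\beta d/2$ for small enough $\epsilon$.

Adding up the two kinds of terms, $\mathrm{Re}\,\tD[u]\ge\omega_0\beta d/2$. For small enough $\epsilon$, this contradicts Eq.~(\ref{eq:small}).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{sec:pflower}

We first replace the oscillating neuron in Thm.~\ref{thm:corr} by an indicator.

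\begin{lemma}\label{lem:ball}
In the setting of Thm.~\ref{thm:corr}, for every $r\ge0$,
\[
\Big|\E\Big[\ind{\norm{A\bz+\bb}_q\le r}\,e^{\ii\omega\norm{\bz}_p^p}\Big]\Big|\le3e^{-cd/2}.
\]
\end{lemma}

\begin{proof}
If $A=0$, the indicator is constant and we use Thm.~\ref{thm:corr} with $\omega'=0$. Otherwise $\Phi=\norm{A\bz+\bb}_q^q$ is convex in $\bz$, and strictly convex along some direction. Its distribution function $G(y)=\Pr(\Phi\le y)$ is therefore continuous. It is also log-concave, since marginals of log-concave functions are log-concave \cite{Prekopa}.

Let $y_2=r^q$ and $\alpha=e^{-cd/2}$. We may assume $G(y_2)>0$. Choose $y_0<y_2$ with $G(y_0)=\alpha G(y_2)$, and let $L=y_2-y_0$ and $y_1=y_2-\alpha^2L$. By log-concavity,
\[
G(y_1)\ge\alpha^{\alpha^2}G(y_2)\ge(1-\alpha)G(y_2).
\]
Let $\sigma$ be the convolution of the indicator of $[y_0,y_2]$ with the uniform density on $[-\alpha^2L,0]$. It takes values in $[0,1]$, equals $1$ on $[y_0,y_1]$, and vanishes beyond $y_2$. So $\E|\sigma(\Phi)-\ind{\Phi\le y_2}|\le2\alpha$. By Cauchy--Schwarz and Plancherel, $\sigma(y)=\int\hat\sigma(\omega')e^{\ii\omega'y}d\omega'$ with $\int|\hat\sigma|\le\sqrt L\cdot(\alpha^2L)^{-1/2}=1/\alpha$. Thm.~\ref{thm:corr} now bounds the quantity in the lemma by $2\alpha+e^{-cd}/\alpha=3e^{-cd/2}$.
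\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $g$ have cost $V$. Below, $\E$ refers to the Gaussian variables in Eq.~(\ref{eq:U}), and $w=e^{-U^2/d}\ind{\bx\in\Xcal}$.

\emph{Correlation with high frequencies.} Redefine each $\sigma_j$ outside $I_j$ by its values at the endpoints. This does not change $g$ on $\Xcal$, and now $|g|\le V$ everywhere. Except at countably many points, $\sigma_j(y)$ is a constant of magnitude at most $\sup|\sigma_j|$, plus an integral of the indicators $\ind{y\le r}$ against a signed measure whose mass is at most the variation of $\sigma_j$. The exceptional points have probability zero, unless $A_j=0$, in which case the neuron is constant. Hence, for any $\omega_0>0$, Lemma~\ref{lem:ball} gives
\[
|\E[g\,e^{\ii\omega U}]|\le3Ve^{-cd/2}\qquad\text{for }|\omega|\ge\omega_0 .
\]
The factor $e^{-U^2/d}$ is the average of $e^{\ii\eta U}$ over $\eta\sim N(0,2/d)$, and $\Pr(|\eta|>\omega_0)\le2e^{-\omega_0^2d/4}$. Outside $\Xcal$, this factor is at most $e^{-\nu^2d}$. So for some $c'>0$ depending on $p,q,\omega_0$,
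\begin{equation}\label{eq:window}
|\E[g\,w\,e^{\ii\omega U}]|\le6Ve^{-c'd}\qquad\text{for }|\omega|\ge2\omega_0 .
\end{equation}

\emph{The law of $U$.} We use the local limit theorem \cite[Chapter VII]{Petrov}: For i.i.d.\ variables of finite positive variance, if some partial sum has a bounded density, then the densities of the standardized sums converge uniformly to the Gaussian density. It applies here. Indeed, the density of $|z|^p$ lies in $L_a$ for some $a\in(1,2]$, so by the Hausdorff--Young inequality, a power of its characteristic function is integrable.

Thus $\sqrt d$ times the density of $U$ is uniformly bounded for large $d$, and converges pointwise to a positive constant. By dominated convergence, the normalizing factor $Z=\E[w/(1+U^2)]$ is $\Theta(1/\sqrt d)$. Moreover, the density of $U$ under $\mu$ is $\Ocal(1/(1+u^2))$, and converges pointwise to the density of the standard Cauchy distribution $\mathcal C$.

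\emph{Test functions.} Let $\mathcal T$ be the space of real Schwartz functions whose Fourier transform vanishes near $0$. Fix $\Psi\in\mathcal T$, and let $k(u)=(1+u^2)\Psi(u)$. By Fourier inversion and Eq.~(\ref{eq:window}), with $\omega_0$ depending on $\Psi$,
\[
|\E_\mu[g\,k(U)]|=\frac{|\E[g\,w\,\Psi(U)]|}{Z}=\Ocal\big(\sqrt d\,Ve^{-c'd}\big).
\]
If $V\le e^{c'd/2}$, then Cauchy--Schwarz gives, for any target $f$ and all large $d$,
\begin{equation}\label{eq:cs}
\norm{f-g}_{L_2(\mu)}\cdot\norm{k(U)}_{L_2(\mu)}\ge|\E_\mu[f\,k(U)]|-e^{-c'd/4}.
\end{equation}
Also, $\norm{k(U)}_{L_2(\mu)}\to\norm{k}_{L_2(\mathcal C)}$ as $d\to\infty$. To choose $\Psi$, note that a tempered distribution which annihilates $\mathcal T$ has its Fourier transform supported at $0$, and is therefore a polynomial.

\emph{The indicator.} The only polynomials in $L_2(\mathcal C)$ are the constants. So the functions $k$, which have mean zero under $\mathcal C$, are dense in the mean-zero subspace of $L_2(\mathcal C)$. Since $\ind{u\le0}$ has variance $1/4$ under $\mathcal C$, we can choose $\Psi$ with
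\[
\norm{k}_{L_2(\mathcal C)}=1\qquad\text{and}\qquad\E_{u\sim\mathcal C}[\ind{u\le0}k(u)]>\sqrt{1/4-\delta}.
\]
For $f=\ind{\norm{\bx}_p\le1}=\ind{U\le0}$, the expectation $\E_\mu[f\,k(U)]$ converges to the last one. Eq.~(\ref{eq:cs}) gives the first claim.

\emph{The radial function.} Since $[u]_+$ is not a polynomial, we can choose $\Psi$ with $\int[u]_+\Psi(u)du\ne0$. For $f=[\norm{\bx}_p-1]_+$, we have
\[
p\nu d\cdot f=p\nu d\,\Big[\Big(1+\frac{U}{\nu d}\Big)^{1/p}-1\Big]_+ .
\]
As a function of $U$, this is bounded by $[U]_+$ and converges to it pointwise. By dominated convergence, $p\nu d\cdot\E_\mu[f\,k(U)]\to\frac1\pi\int[u]_+\Psi(u)du\ne0$. Eq.~(\ref{eq:cs}) now gives $\norm{f-g}_{L_2(\mu)}=\Omega(1/d)$, which is the second claim. We take $c_2$ to be the smaller of the two values of $c'/2$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:upper}}\label{sec:pfupper}

Let $\eta=\epsilon/d$. It suffices to approximate $|t|^p$ on $[-2,2]$, to accuracy $\eta$, by a constant plus a \emph{nonnegative} combination of functions $|at+b|^q$, with the number of terms and all parameters bounded by $\mathrm{poly}(1/\eta)$. We then absorb the coefficients into $a,b$ and sum over the coordinates. The case $p=q$ is trivial, and three cases remain.

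If $q=1$, interpolate $|t|^p$ linearly on a symmetric, equally spaced grid of $\Ocal(1/\eta)$ points $t_j$. The interpolant is convex, so it is an affine function plus $\sum_jc_j|t-t_j|$, where $c_j\ge0$ is half the jump of its slope at $t_j$. By symmetry, the affine function is constant.

If $q>1$ and $p=2$, take $s$ to be a small multiple of $\sqrt\eta$ in the expansion
\[
\frac{|1+st|^q+|1-st|^q-2}{q(q-1)s^2}=t^2+\Ocal(s^2).
\]

Finally, if $1<q<p<2$, let $J(t,b)=|t+b|^q+|t-b|^q-2b^q$ for $b>0$. This is positive for $t\ne0$. For $|t|\le2$, it is $\Ocal(1)$ when $b\le4$, and $\Ocal(b^{q-2})$ when $b\ge4$. Hence the following integral converges, and by scaling,
\[
\int_0^\infty J(t,b)\,b^{p-q-1}db=C|t|^p\qquad\text{for some }C>0 .
\]
Restricting the integral to $[1/L,L]$ changes it by $\Ocal(L^{q-p}+L^{p-2})$, which is at most $C\eta/2$ for some $L=\mathrm{poly}(1/\eta)$. On this interval the integrand is $\mathrm{poly}(L)$-Lipschitz in $b$, uniformly in $t$. So a Riemann sum with $\mathrm{poly}(1/\eta)$ nodes has error at most $C\eta/2$. Dividing it by $C$ gives the required approximation. \qed

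\end{document}
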